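# A SHORT PROOF OF THE SPATIAL CONVERGENCE THEOREM FOR SATELLITE DATA IMPUTATION, IN CORRECTED FORM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Zhu, Zhu and Dai (2022) gives almost sure uniform convergence rates for the spatial step of their image imputation method. This paper derives those rates from one moment bound, using Hölder's inequality and the Marcinkiewicz–Zygmund inequality. No covering, truncation, exponential inequality or empirical process theory is needed, and the original moment and bandwidth conditions suffice. We make explicit what the original proof uses tacitly: the targets are the smooth mean functions of the residual products, the local design is nondegenerate, the eigenvalues attached to eigenfunctions are positive and simple, and scores are computed from a stable linear system of bounded dimension. Counterexamples show that the printed statement is false without such qualifications.

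*Keywords and phrases:* Functional data, Partial observation, Local linear smoothing, Uniform convergence, STFIT.

## 1. Introduction

Clouds and sensor faults leave gaps in satellite images. The STFIT method of Zhu, Zhu and Dai (2022), hereafter ZZD, fills a gap by adding a mean, a temporal effect and a spatial effect. ZZD deduce their results on the first two components from Zhang and Wang (2016). Their main theoretical result, Theorem 2, concerns the third. With $n$ years of data, $m$ pixels and spatial bandwidth $h$, it assigns the almost sure rate

$$c_n=h^2+m^{-1}+(\log n/n)^{1/2}$$

to the spatial covariance estimate and six quantities derived from it.

The original proof belongs to the line of work of Li and Hsing (2010) and Zhang and Wang (2016). It expands a $5\times5$ system in cofactors, replaces pixel sums by integrals, and controls pixel counts by a uniform law of large numbers. It then discretizes the supremum, truncates the residual products and applies Bernstein's inequality.

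Other designs have been studied since. Berger and Holzmann (2024) obtain optimal rates on a completely observed grid, assuming Hölder paths and sub-Gaussian errors and using the Hanson–Wright inequality. Holzmann and Wilk (2026) transfer such rates to eigenfunctions. Im and Jeon (2026) and Hu and Dette (2027) give uniform rates in probability for manifold domains and for spatially dependent curves, respectively.

An older approach bounds the supremum by a single random variable that does not depend on location, and takes one moment of it. Parzen (1962) and Yao, Müller and Wang (2005) do this by Fourier inversion. This costs a power of $h$, and their conclusions hold in probability.

In this paper, we show that a version of this older idea is enough. The starting point is that the conditions of ZZD force $h^8\ge n^{2/\nu-1}$, where $2\nu>4$ is the number of finite moments. Hence $c_n\asymp h^2$, and the random error only has to be brought below $h^2$. Hölder's inequality bounds all local averages at once by one global $\ell^\nu$ norm. The probability that this bound exceeds $h^2$ is

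$$O(h^{-4-2\nu}n^{-\nu/2})=O(n^{-\nu/4-1/\nu}),$$

which is summable because $\nu/4+1/\nu>1$. This is the whole probabilistic content of the proof.

The theorem cannot be proved exactly as printed, because its original proof relies on hypotheses that its statement omits. We prove all seven conclusions under those hypotheses, and give examples of what fails without them.

Sections 2 and 3 describe the model and the estimators. Section 4 states the theorem, Section 5 gives the counterexamples, and Section 6 discusses the scope of the argument. The proof of the theorem occupies Subsections A.3 and A.4.

## 2. Data Models

**2.1. Notations and Conventions.** We write $[x]_r$ for the $r$th coordinate of $x$, and $\|\cdot\|$ for the Euclidean or operator norm. For functions, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the $L^2$ and supremum norms. A kernel and its integral operator share one symbol. Positive constants $c,C$ do not depend on $n$ or on location, and may change from line to line.

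**2.2. Observation Models.** A rectangle $\mathcal S\subset\mathbb R^2$ of area $|\mathcal S|$ carries pixels $s_1,\dots,s_m$, where $m=m(n)$. In year $i\le n$, images are taken at times $T_{ij}\in\mathcal T=[0,365]$, $j\le N_i$. The value

$$Y_{ijk}=X_i(s_k,T_{ij})+\epsilon_{ijk}$$

is recorded when $s_k$ belongs to a random set $O_{ij}\subset\mathcal S$. The process $X_i$ has mean $\mu$, and the errors have mean zero and variance $\sigma^2>0$. Put $R_{ijk}=Y_{ijk}-\mu(s_k,T_{ij})$.

## 3. Imputation procedure

**3.1. Temporal residuals.** Let $\Gamma_k(\tau,\tau')=\sum_l\lambda_{kl}\phi_{kl}(\tau)\phi_{kl}(\tau')$ be the temporal covariance at $s_k$. Let $\Gamma_k^{L_1}$ be the sum of its first $L_1\le\infty$ terms. Collect the times and residuals observed at $s_k$ in year $i$ in vectors $\mathbf T$ and $\mathbf R$. The temporal residuals $U_{ijk}$ are the entries of

$$\mathbf R-\Gamma_k^{L_1}(\mathbf T,\mathbf T)\{\Gamma_k(\mathbf T,\mathbf T)+\sigma^2I\}^{-1}\mathbf R.\tag{1}$$

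As in Theorem 2 of ZZD, the spatial step is applied to these residuals rather than to estimates of them.

**3.2. Spatial effect estimation.** Fix $t\in\mathcal T$ and $h_0>0$, and put

$$\mathcal T_t=[t-h_0,t+h_0],\qquad \mathcal K_i=\{(j,k):j\le N_i,\ T_{ij}\in\mathcal T_t,\ s_k\in O_{ij}\}.$$

The products $U_{ijk}U_{ij'k'}$ with $(j,k),(j',k')\in\mathcal K_i$ are of three types.

| Indices | Design point $z$ | Dimension $d$ | Mean function | Smoother |
|---|---|---|---|---|
| $k\ne k'$ | $(s_k,s_{k'})$ | 4 | $G$ | $\hat G$ |
| $k=k'$, $j\ne j'$ | $s_k$ | 2 | $A$ | $\hat A$ |
| $k=k'$, $j=j'$ | $s_k$ | 2 | $W$ | $\hat W$ |

This division is the one dictated by equation (22) of ZZD. The mean functions and local linear smoothers are defined in Subsection A.1. The two nugget effects are

$$a(s)=A(s)-G(s,s),\qquad \sigma_S^2=\frac1{|\mathcal S|}\int_{\mathcal S}(W-A).\tag{2}$$

Let $\omega_1\ge\omega_2\ge\cdots$ be the positive eigenvalues of $G$, padded with zeros, and let $\psi_l$ be unit eigenfunctions for the positive ones.

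To predict in year $i$, take a set of observations from $\mathcal K_i$, with locations $\mathbf s_i$ and temporal residuals $\mathbf U_i$. Let $\Xi_i$ be the matrix indexed by these observations, with entries

$$G(s_k,s_{k'})+a(s_k)I(k=k')+\sigma_S^2I\{(j,k)=(j',k')\}.$$

For fixed $L_2$, the scores and the spatial effect are

$$\tilde\zeta_{il}=\omega_l\psi_l(\mathbf s_i)^\top\Xi_i^{-1}\mathbf U_i,\qquad \tilde V_i=\sum_{l\le L_2}\tilde\zeta_{il}\psi_l.\tag{3}$$

Replacing $G,A,W$ by their smoothers defines $\hat a,\hat\sigma_S^2,\hat\omega_l,\hat\psi_l,\hat\Xi_i,\hat\zeta_{il}$ and $\hat V_i$. Signs are chosen so that $\int\hat\psi_l\psi_l\ge0$.

## 4. Theory

The conditions are listed in Subsection A.2. Conditions (C1)–(C5) follow from the model and stated assumptions of ZZD, while (B1)–(B3) record what their proof uses tacitly.

**Theorem 1.** *Assume (C1)–(C5), the smoothness condition (B1) and the design condition (B2). The following hold with probability one.*

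*(a) The covariance and the nugget effects satisfy*

$$\|\hat G-G\|_\infty=O(c_n),\qquad \|\hat a-a\|_\infty=O(c_n),\qquad |\hat\sigma_S^2-\sigma_S^2|=O(c_n).$$

*(b) The eigenvalues satisfy $\sup_{l\ge1}|\hat\omega_l-\omega_l|=O(c_n)$. If $\omega_l$ is positive and simple, then*

$$\|\hat\psi_l-\psi_l\|_\infty=O(c_n).$$

*(c) Suppose also that year $i$ satisfies the bounded-dimension condition (B3). If $\omega_l$ is positive and simple, then $|\hat\zeta_{il}-\tilde\zeta_{il}|=O(c_n)$. If $\omega_1,\dots,\omega_{L_2}$ are positive and simple, then*

$$\|\hat V_i-\tilde V_i\|_\infty=O(c_n).$$

These bounds correspond to (36)–(42) of ZZD. Their targets are $G^{ST}_{t,h_0}$, $a_{t,h_0}$ and $\sigma^2$, where $G^{ST}_{t,h_0}$ is the equal-time covariance of the temporal residual process, averaged over $\mathcal T_t$. Their proof treats the residual products as centered at these targets, which amounts to assuming

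$$G=G^{ST}_{t,h_0},\qquad a=a_{t,h_0},\qquad \sigma_S^2=\sigma^2.\tag{4}$$

Under (4), the limits in Theorem 1 are exactly theirs. When (4) fails, Theorem 1 still applies and shows that the printed limits are incorrect.

Condition (B1) is what the Taylor expansion in their equation (49) requires. Positive simple eigenvalues are needed for their perturbation argument.

Condition (B2) is the uniform nonsingularity that ZZD assert just after (49). It holds for their kernels whenever $h$ exceeds a fixed multiple of the pixel width (see Subsection A.2). It does not follow from $mh^2\ge1$ alone. On the unit square with square pixels and $mh^2=1$, the window at a corner contains a single pixel, and $\hat G$ is undefined there.

Condition (B3) is the setting of their appeal to Slutsky's theorem for the scores, which presupposes a fixed dimension. Example 3 shows that the score bound can fail when all of the growing set $\mathcal K_i$ is used.

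In the other direction, Theorem 1 needs neither their equicontinuity condition (A14) on the observed sets nor any smoothness of the kernel.

## 5. Counterexamples

This section is not used in the proof of Theorem 1. Each example satisfies all the printed hypotheses of Theorem 2 of ZZD, as well as (B2).

Take $\mathcal S=[-\frac12,\frac12]^2$ with $m=\lceil(\log n)^{3/2}\rceil^2$ square pixels, $h=m^{-1/3}$, and the Epanechnikov kernel. Take $N_i=2$, uniform times, Gaussian errors, $L_1=1$, and $\mathcal T_t$ in the interior of $\mathcal T$. Let

$$X_i(s,\tau)=\xi_i\phi(\tau)+\eta_i\,g(s)\chi(\tau),$$

with $\xi_i,\eta_i$ independent standard normal. The smooth functions $\phi$ and $\chi$ have disjoint supports, $\phi=0$ on $\mathcal T_t$, and $\|\phi\|_2>\|g\|_\infty\|\chi\|_2$. Then $\Gamma_k^1(\tau,\tau')=\phi(\tau)\phi(\tau')$, so the temporal step removes nothing inside the window:

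$$U_{ijk}=\eta_i\,g(s_k)\chi(T_{ij})+\epsilon_{ijk},\qquad (j,k)\in\mathcal K_i.$$

**Example 1 (targets).** Let $O_{ij}=\mathcal S$ and $g=1$, and let $\chi$ be nonconstant on $\mathcal T_t$. Put $q=P(T_{11}\in\mathcal T_t)$ and $\chi_r=E[\chi(T_{11})^r\mid T_{11}\in\mathcal T_t]$. Counting products within and between images gives

$$G=\frac{\chi_2+q\chi_1^2}{1+q}<\chi_2=G^{ST}_{t,h_0},\qquad \sigma_S^2=\sigma^2+\chi_2-\chi_1^2>\sigma^2.$$

By Theorem 1, $\hat G$ and $\hat\sigma_S^2$ do not converge to the printed targets.

**Example 2 (smoothness).** Let $O_{ij}=\mathcal S$, $\chi=1$ on $\mathcal T_t$, and $g(s)=1+|[s]_1|$. Then (4) holds, but almost surely $\hat G(0,0)-G(0,0)\ge ch$ for large $n$.

**Example 3 (scores).** Let $\chi=1$ on $\mathcal T_t$ and $g(s)=\min([s]_1,0)^2$. With probability $1/2$ let $O_{ij}=\mathcal S$. Otherwise let it be the wedge

$$\{s\in\mathcal S:[s]_1\ge|[s]_2-\theta_{ij}|\},\qquad \theta_{ij}\text{ uniform on }[-\tfrac14,\tfrac14].$$

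Then (4) and (B1) hold, and $\omega_1$ is positive and simple. Yet if the scores use all of $\mathcal K_i$, then $|\hat\zeta_{i1}-\tilde\zeta_{i1}|/c_n\to\infty$ in probability on an event of positive probability. The bound for $\hat V_i$ with $L_2=1$ fails as well.

Examples 2 and 3 are verified in Subsection A.5.

## 6. Discussion

Under the bandwidth conditions of ZZD, uniformity over space follows from moments at single design points. The argument treats all three smoothers at once and allows arbitrary dependence among the products within a year. In particular, the residuals (1) may depend on the errors and on the missing pattern, as they do in STFIT.

The method has limits. It bounds the random error by $h^2$, which is all the theorem requires, but it does not give the sharper intermediate bound in Lemma 2 of ZZD. Much smaller bandwidths would call for finer tools. Also, Theorem 1 makes no claim about scores computed from a growing number of pixels. Prediction from a densely observed fragment is in general ill-posed, and regularization as in Kraus (2015) is a natural direction there.

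## APPENDIX A: THEORETICAL RESULTS

### A.1. Definition of the Spatial Smoothers

Fix one type of product, with design set $\mathcal Z\subset\mathcal S^{d/2}$. This set has at most $m^{d/2}$ points. Let $n_{iz}$ be the number of products of this type attached to $z$ in year $i$, and let $Q_{iz}$ be their sum. Write $\bar n_z$ and $\bar Q_z$ for the averages over $i\le n$, and put

$$p_z=En_{1z},\qquad f(z)=EQ_{1z}/p_z.$$

Thus $f$ is $G$, $A$ or $W$, according to the type. For $x\in\mathcal S^{d/2}$, define

$$w_z=w_z(x)=(mh^2)^{-d/2}\prod_{r=1}^dK\Big(\frac{[z-x]_r}{h}\Big),\qquad v_z=v_z(x)=\begin{pmatrix}1\\(z-x)/h\end{pmatrix}.$$

The smoother $\hat f(x)$ is the intercept in the least squares regression of the products on $v_z$ with weights $w_z$. Equivalently, $\hat f(x)=[\hat\gamma]_1$, where

$$M\hat\gamma=\sum_{z}w_z\bar Q_zv_z,\qquad M=\sum_{z}w_z\bar n_zv_zv_z^\top.\tag{5}$$

### A.2. Technical Conditions

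The corresponding conditions of ZZD are given in brackets.

**(C1)** $K$ is a bounded probability density supported on $[-1,1]$. [A1, A2]

**(C2)** The years are i.i.d., and the $N_i,T_{ij},O_{ij},X_i,\epsilon_{ijk}$ are mutually independent. The times, the observed sets and the errors are each identically distributed. The $N_i$ are bounded, and $P(N_1\ge2)$, $P(T_{11}\in\mathcal T_t)$ and $\inf_{s,s'}P(s,s'\in O_{11})$ are positive. [A3, A4, A6, A7]

**(C3)** The pixels are the centers of the $m$ congruent cells of a rectangular grid on $\mathcal S$. [A5]

**(C4)** $h\to0$ and $mh^2\ge1$. [A15]

**(C5)** For some $\nu>2$, both $\sup_{s,\tau}E|X_1(s,\tau)|^{2\nu}$ and $E|\epsilon_{111}|^{2\nu}$ are finite, and $(h^4/m^2+h^8)(\log n/n)^{2/\nu-1}\to\infty$. [A16]

**(B1)** Each mean function $f$ is the restriction to $\mathcal Z$ of a function on $\mathcal S^{d/2}$, also denoted $f$, that does not depend on $n$ and has a Lipschitz gradient.

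**(B2)** For each smoother, $\sum_zw_zv_zv_z^\top\succeq cI$ for all $x$ and all large $n$.

**(B3)** The dimension of $\mathbf U_i$, and the norms $\|\mathbf U_i\|$ and $\|\Xi_i^{-1}\|$, are almost surely bounded in $n$. This holds for a fixed finite set of observations with $\Xi_i$ nonsingular.

To check (B2), suppose as ZZD do that $K$ is symmetric and Lipschitz on $[-1,1]$. Let $\delta\le h$ be the longer side of a cell. The matrix in (B2) is a Riemann sum for

$$|\mathcal S|^{-d/2}\int_{(\mathcal S^{d/2}-x)/h}\begin{pmatrix}1\\u\end{pmatrix}\begin{pmatrix}1\\u\end{pmatrix}^{\!\top}\prod_rK([u]_r)\,du.$$

The error is $O(\delta/h)$ uniformly in $x$, including the omitted pairs $k=k'$. For small $h$, the domain of integration contains an orthant of $[-1,1]^d$, and each orthant contributes a fixed positive definite matrix. So (B2) holds if $h\ge C\delta$ for a sufficiently large constant $C$.

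### A.3. Proof of the Main Result

We first record three bounds, valid for large $n$:

$$p_z\ge c,\qquad \sum_zw_z\le C,\qquad h^8\ge n^{2/\nu-1}.\tag{6}$$

The first follows from (C2) by counting only products from the first two images of a year. For the second, (B2) forces both sides of a cell to be at most $2h$, since otherwise all pixels in a window would share a coordinate. A square of side $2h$ then contains at most $16mh^2/|\mathcal S|$ pixels. The third follows from (C5), because $h^4/m^2\le h^8$ by (C4).

Since $m^{-1}\le h^2$ and $h^2\ge n^{-1/4}$, we have $c_n\asymp h^2$. We measure the random error of a smoother by

$$D_z=|\bar Q_z-f(z)\bar n_z|+|\bar n_z-p_z|,\qquad \Delta=\sup_x\sum_zw_z(x)D_z.$$

**Proof of Theorem 1.** By Lemma 1 below, almost surely $\Delta\le h^2$ for all large $n$, for each of the three smoothers. The rest of the proof is deterministic.

(a) Where $w_z\ne0$ we have $\|v_z\|^2\le5$. By (6) and (B2), uniformly in $x$,

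$$M\succeq\sum_zw_zp_zv_zv_z^\top-5\Delta I\succeq cI$$

for large $n$. Let $\beta=(f(x),h\nabla f(x)^\top)^\top$. By (B1), $|f(z)-\beta^\top v_z|\le Ch^2$ where $w_z\ne0$. Subtracting $M\beta$ in (5) gives

$$M(\hat\gamma-\beta)=\sum_zw_zv_z\Big[\{\bar Q_z-f(z)\bar n_z\}+\bar n_z\{f(z)-\beta^\top v_z\}\Big].$$

Since $\bar n_z$ and $\sum_zw_z$ are bounded, the right side has norm at most $C(\Delta+h^2)$. Hence $\|\hat f-f\|_\infty=O(h^2)$ for $f=G,A,W$. Part (a) now follows from (2).

(b) We use the standard perturbation argument; see Li and Hsing (2010) and Holzmann and Wilk (2026). The kernels $G$ and $\hat G$ are symmetric, because the products and the least squares criterion are symmetric in the two pixels. By (a), $e_n:=\|\hat G-G\|=O(h^2)$. The Courant–Fischer formula

$$\omega_l=\sup_{\dim H=l}\ \inf_{u\in H,\ \|u\|_2=1}\langle Gu,u\rangle$$

gives $|\hat\omega_l-\omega_l|\le e_n$ for every $l$.

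Now let $\omega_l$ be positive and simple, at distance $\kappa>0$ from the rest of the spectrum. Since $\|(G-\omega_l)\hat\psi_l\|_2\le2e_n$, the component of $\hat\psi_l$ orthogonal to $\psi_l$ has norm at most $2e_n/\kappa$. The sign convention then gives $\|\hat\psi_l-\psi_l\|_2\le2\sqrt2e_n/\kappa$. In the identity

$$\hat\omega_l\hat\psi_l-\omega_l\psi_l=(\hat G-G)\hat\psi_l+G(\hat\psi_l-\psi_l),$$

both terms on the right are uniformly $O(h^2)$ by the Cauchy–Schwarz inequality. As $\psi_l$ is bounded and $\hat\omega_l=\omega_l+O(h^2)$, part (b) follows.

(c) Put $b=\omega_l\psi_l(\mathbf s_i)$ and $\hat b=\hat\omega_l\hat\psi_l(\mathbf s_i)$. All entries of $\hat b-b$ and $\hat\Xi_i-\Xi_i$ are $O(h^2)$. By (B3), so are their norms, and $\hat\Xi_i^{-1}$ exists and is bounded for large $n$. Therefore

$$\hat\zeta_{il}-\tilde\zeta_{il}=\{\hat b-b-(\hat\Xi_i-\Xi_i)\Xi_i^{-1}b\}^\top\hat\Xi_i^{-1}\mathbf U_i=O(h^2).$$

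The $\tilde\zeta_{il}$ are bounded, so (3) and (b) give the bound for $\hat V_i$. ∎

**Lemma 1.** *Under (C1)–(C5) and (B2), for all large $n$ and all $u>0$,*

$$P(\Delta>u)\le Ch^{-4}n^{-\nu/2}u^{-\nu}.\tag{7}$$

*Consequently, with probability one, $\Delta\le h^2$ for all large $n$.*

### A.4. Proof of the Lemma

We use the Marcinkiewicz–Zygmund inequality (Chow and Teicher, 1997, Section 10.3). For independent mean-zero variables $Z_i$ and $\nu\ge2$, it states that $E|\sum_iZ_i|^\nu\le C_\nu E(\sum_iZ_i^2)^{\nu/2}$. If the $Z_i$ are also identically distributed, Jensen's inequality gives

$$E\Big|\frac1n\sum_{i=1}^nZ_i\Big|^\nu\le C_\nu n^{-\nu/2}E|Z_1|^\nu.\tag{8}$$

**Proof of Lemma 1.** The matrices in (1) have bounded dimension. The entries of $\Gamma_k^{L_1}(\mathbf T,\mathbf T)$ are bounded by $\sup_{s,\tau}\operatorname{var}X_1(s,\tau)$, and the inverse has norm at most $\sigma^{-2}$. Thus $|U_{ijk}|\le C\sum_{j'\le N_i}|R_{ij'k}|$. By (C5) and the Cauchy–Schwarz inequality, $E|Q_{iz}|^\nu\le C$, and so $|f(z)|\le C$ by (6).

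The two terms of $D_z$ are therefore absolute values of averages of centered i.i.d. variables with bounded $\nu$th moments. By (8),

$$ED_z^\nu\le Cn^{-\nu/2}.$$

By Hölder's inequality, (6), and the bound $w_z\le C(mh^2)^{-d/2}$,

$$\Big(\sum_zw_zD_z\Big)^\nu\le\Big(\sum_zw_z\Big)^{\nu-1}\sum_zw_zD_z^\nu\le\frac{C}{h^dm^{d/2}}\sum_{z\in\mathcal Z}D_z^\nu.$$

The right side does not depend on $x$, so it bounds $\Delta^\nu$. Its expectation is at most $Ch^{-4}n^{-\nu/2}$, and Markov's inequality gives (7).

Taking $u=h^2$ and using $h^{-8}\le n^{1-2/\nu}$,

$$P(\Delta>h^2)\le Cn^{(1-2/\nu)(\nu+2)/4-\nu/2}=Cn^{-\nu/4-1/\nu}.$$

Since $\nu/4+1/\nu=1+(\nu-2)^2/(4\nu)>1$, the Borel–Cantelli lemma completes the proof. ∎

### A.5. Verification of the Counterexamples

In Section 5 we have $h\sim1/\log n$, $mh^2=1/h$ and $\delta/h\to0$, so the bandwidth conditions and (B2) hold. Lemma 1 does not use (B1), and (7) with $u=h^{10}$ gives $\Delta=O(h^{10})$ almost surely.

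Let $\bar G$ be the nonrandom fit obtained from (5) by replacing $\bar n_z$ and $\bar Q_z$ by their expectations. This changes the matrix and the right side by $O(\Delta)$, so

$$\|\hat G-\bar G\|_\infty=O(h^{10})\quad\text{a.s.}\tag{9}$$

In Examples 2 and 3, $G(s,u)=g(s)g(u)$, $a=0$ and $\sigma_S^2=\sigma^2$.

**Example 2.** At $x=0$ the weighted design is symmetric under $z\mapsto-z$. Hence $\bar G(0,0)$ is the $w_z$-weighted average of $g(s_k)g(s_{k'})\ge1+|[s_k]_1|$. This average is at least $1+ch$, while $G(0,0)=1$. The claim follows from (9).

**Example 3.** The indicators $I(s\in O_{ij})$ and $I(s'\in O_{ij})$ differ only when $\theta_{ij}$ lies in one of two intervals of length at most $2\|s-s'\|$. Thus $p_z$ is continuous in $z$. Condition (A14) of ZZD requires the empirical frequency of such disagreements, for points and for pairs, to be uniformly small at nearby locations. It holds by the Glivenko–Cantelli theorem.

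With positive probability, year $i$ has exactly one image in $\mathcal T_t$, and that image is observed on a wedge. On this event, condition on the times and observed sets of year $i$. Since $g=0$ on the wedge, $\mathbf U_i\sim N(0,\sigma^2I)$, $\Xi_i=\sigma^2I$ and $\tilde\zeta_{i1}=0$.

Call an observed pixel $s$ *near* if $[s]_1\le h$. The number of near pixels is of order $1/h$. From (5) we obtain:

- $\bar G(s,\cdot)=0$ if $s$ is observed but not near;
- $|\bar G(s,\cdot)|\le Ch^2$ if $s$ is near;
- $|\bar G(s,s')|\le Ch^4$ if both $s$ and $s'$ are near.

Put

$$\hat b=\hat\omega_1\hat\psi_1(\mathbf s_i)=\int\hat G(\mathbf s_i,u)\hat\psi_1(u)\,du,\qquad \bar b=\int\bar G(\mathbf s_i,u)\psi_1(u)\,du.$$

The three facts above, (9), and parts (a) and (b) of Theorem 1 give, almost surely,

$$\|\hat\Xi_i-\sigma^2I\|=O(h^2),\qquad \|\bar b\|=O(h^{3/2}),\qquad \|\hat b-\bar b\|=O(h^{7/2}).\tag{10}$$

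For a lower bound on $\|\bar b\|$, let $s$ be near and let $u$ be farther than $h$ from the boundary of $\mathcal S$. By Riemann approximation and continuity of $p_z$, the matrix $EM$ at $(s,u)$ is diagonal up to $o(1)$. Approximating the right side of (5) in the same way gives, uniformly,

$$\bar G(s,u)=h^2\{\rho([s]_1/h)\,g(u)+o(1)\},\qquad \rho(y)=\int K(v)\min(y+v,0)^2\,dv.$$

We have $\rho\ge\rho(\frac12)>0$ on $[0,\frac12]$ and $\psi_1=g/\|g\|_2$. So $\bar b$ has entries at least $ch^2$ at the observed pixels with $[s]_1\le h/2$, whose number is of order $1/h$. Hence $\|\bar b\|\asymp h^{3/2}$.

Finally, $\|\mathbf U_i\|=O_P(m^{1/2})=O_P(h^{-3/2})$, so (10) yields

$$\hat\zeta_{i1}=\hat b^\top\hat\Xi_i^{-1}\mathbf U_i=\sigma^{-2}\bar b^\top\mathbf U_i+O_P(h^2).$$

The leading term is centered normal with standard deviation of order $h^{3/2}$, whereas $c_n\asymp h^2$. This proves the claim for the score. For $L_2=1$ we have $\hat V_i-\tilde V_i=\hat\zeta_{i1}\hat\psi_1$ and $\|\hat\psi_1\|_\infty\ge1$, which proves the claim for $\hat V_i$. ∎
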